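# Counting arbitrary subgraphs in data streams in two passes without a degree oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stream algorithms that approximate, within a factor $1\pm\epsilon$, the number of copies of a fixed graph $H$ without isolated vertices. The input has at most $m$ edges, and a lower bound $T$ on the count is given. Jowhari and Rahmati count triangles in $\tilde O(\epsilon^{-2}m^{3/2}/T)$ space using a degree oracle and two passes over an insertion-only stream. We show that two passes and $\tilde O(\epsilon^{-2}m^{\rho(H)}/T)$ space suffice for every $H$, with no oracle and with deletions allowed. Here $\rho(H)$ is the fractional edge cover number. The best previous algorithm with this bound for all $H$ makes three passes.

We also study what oracles achieve in one pass. With a degree oracle, an extra factor $\sqrt m$ in space always suffices. This factor is necessary for a four-vertex pattern and unnecessary for connected regular patterns. With exact degree and edge-triangle oracles, one-pass triangle counting in insertion-only streams has worst-case space complexity $\tilde\Theta(\min\{m,(m/\epsilon^2)^{2/3}\})$ for $\epsilon\le 1/120$.

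## 1. Introduction

The frequencies of triangles and other small patterns are basic statistics of a network. When the network is too large to store, they must be estimated from a few scans of its edges. Bar-Yossef, Kumar and Sivakumar [3] began the study of this problem, in which the two main costs are the memory and the number of passes.

One way to save passes is to give the algorithm an oracle for some feature of the input, as Chen et al. [9] do for heavy edges. Jowhari and Rahmati [16] take this approach with vertex degrees. Their main theorem (Theorem 2.1 there) counts triangles in two passes and $\tilde O(\epsilon^{-2}m^{3/2}/T)$ space. This is one pass fewer than the oracle-free algorithm of Fichtenberger and Peng [12], which on the other hand handles deletions and every pattern $H$.

In this paper we remove the oracle from the two-pass theorem, allow deletions, and extend it to every pattern. We then show that, for a theorem of this generality, the second pass cannot be removed even with the oracles of [16]. We also give a large class of patterns for which a degree oracle does remove it.

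### 1.1. Preliminaries

The input is a simple graph $G=([n],E)$ whose edges arrive in arbitrary order. In a *turnstile* stream edges may also be deleted, and $G$ and its degrees $d_v$ refer to the end of the stream. An *arc* is an ordered pair of adjacent vertices.

The pattern $H$ is a fixed graph on $[k]$ without isolated vertices, and $T(G)$ is the number of its copies in $G$. An *embedding* is an injective map $[k]\to[n]$ that takes edges to edges. It suffices to estimate the number of embeddings, $N=|\mathrm{Aut}(H)|\,T(G)$.

An algorithm is given $n$, $\epsilon\in(0,1)$ and a bound $m$ with $|E|\le m\le n^2$. Except in Theorem 2.5, it is also given $T$ with $1\le T\le T(G)$. It *approximates* $T(G)$ if its error is at most $\epsilon T(G)$ with probability at least $2/3$. The median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

Space is measured in bits in the worst case, and we do not bound running time. Constants may depend on $H$, and $\tilde O$ hides powers of $\log n$. We assume $\epsilon\ge1/n$ in the upper bounds, since otherwise they allow us to store $G$.

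**Definition 1.1 (Oracles [16]).** A *degree oracle* returns $d_v$ for any vertex $v$. An *edge-triangle oracle* tells whether the edge currently being read lies in a triangle of $G$. Both oracles are exact, and their storage is not charged to the algorithm.

**Definition 1.2 (Fractional Edge Cover).** The number $\rho=\rho(H)$ is the least total weight of a nonnegative weighting of $E(H)$ that has weight at least $1$ at every vertex. For a triangle, $\rho=3/2$.

We use three standard facts.

**Lemma 1.3 (Decomposition; see [1] and [12, Lemma 4]).** *The vertices of $H$ can be covered by vertex-disjoint odd cycles and stars of $H$ so that $\rho$ equals the number of star edges plus half the total length of the cycles.*

**Lemma 1.4 (AGM Bound [2]).** *Let $F$ be a graph without isolated vertices. For each edge $ij$ of $F$, let $R_{ij}$ be a set of at most $B$ ordered pairs. Then at most $B^{\rho(F)}$ tuples $(x_i)_{i\in V(F)}$ satisfy $(x_i,x_j)\in R_{ij}$ for all edges $ij$. In particular, $N\le(2m)^\rho$.*

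**Lemma 1.5 (Sparse Recovery).** *Consider an integer vector of dimension $\mathrm{poly}(n)$ under additive updates, with final entries in $[0,\mathrm{poly}(n)]$. A deterministic sketch of $O(s\log n)$ bits recovers it whenever it ends with at most $s$ nonzero entries.*

We call $s$ the *capacity* of the sketch. It stores $\sum_i x_i i^j$ for $0\le j<2s$, modulo a prime exceeding the dimension and the entries. Recovery is unique because any $2s$ columns of this Vandermonde matrix are independent.

Let $K=\lceil c\log n\rceil$ for a sufficiently large constant $c$. A *$p$-sample* of the vertices or arcs contains each of them with probability $p$, $K$-wise independently. Our probabilities are powers of two and are at least $1/\mathrm{poly}(n)$, so membership is decided by a hash function of $O(\log^2n)$ bits.

Finally, suppose that $\mathbb E[X]=N\ge T$ and $\mathrm{Var}[X]\le\Gamma N$. By Chebyshev's inequality, the mean of
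$$R=\lceil 10\,\Gamma/(\epsilon^2T)\rceil \tag{1}$$
independent copies of $X$ is within $\epsilon N$ of $N$ with probability at least $9/10$.

### 1.2. Previous Work

Table 1 lists the closest results. There $\beta(H)$ is the integral edge cover number, and $\Delta_E,\Delta_V$ are the largest numbers of triangles on an edge and on a vertex.

**Table 1.** Previous algorithms for arbitrary order streams.

| Ref. | Pattern | Space | Pass | Oracle |
|---|---|---|---|---|
| [14] | triangle | $\tilde O(\epsilon^{-2}m(\Delta_E+\sqrt{\Delta_V})/T)$ | 1 | – |
| [20] | triangle | $\tilde O(\epsilon^{-2}m/\sqrt T)$ | 2 | – |
| [20] | triangle | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 3 | degree |
| [16] | triangle | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 2 | degree |
| [16] | triangle | $\tilde O(\epsilon^{-2}\sqrt m)$ | 2 | both |
| [4] | any | $\tilde O(\epsilon^{-2}m^{\beta(H)}/T)$ | 2 | – |
| [1] | any | $\tilde O(\epsilon^{-2}m^{\rho}/T)$ | depends on $H$ | – |
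| [12] | any | $\tilde O(\epsilon^{-2}m^{\rho}/T)$, turnstile | 3 | – |

To our knowledge, the exponent $\rho$ was not known for all patterns in two passes, a question left open by [12]. The two-pass bound of [4] is larger by the factor $m^{\beta(H)-\rho}$, which is $\sqrt m$ for odd cliques and odd cycles.

For triangles, any constant number of passes requires $\Omega(\min\{m/\sqrt T,m^{3/2}/T\})$ space [4]. One pass without an oracle requires $\Omega(m)$ space even when $T=\Theta(m)$ [8]. Sawettamalya and Yu [21] prove the one-pass bound $\Omega(\min\{m,\epsilon^{-2}mn/T\})$ for a range of $T$, also without oracles.

Bounds below $m^\rho/T$ are known for particular patterns or inputs, such as triangles with $T<m$ [20], four-cycles [19] and graphs of low degeneracy [5]. We do not improve these. Predictions are also used in the practical one-pass triangle counter of [7].

### 1.3. Our Results

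Our main result is the first row of Table 2. The first three rows hold in turnstile streams, and the last is for insertion-only streams. The regularizable patterns, defined in Section 2.2, include all regular graphs.

**Table 2.** Algorithms in this work.

| Theorem | Pattern | Space | Pass | Oracle |
|---|---|---|---|---|
| 2.2 | any | $\tilde O(\epsilon^{-2}m^{\rho}/T)$ | 2 | – |
| 2.4(a) | any | $\tilde O(\epsilon^{-2}m^{\rho+1/2}/T)$ | 1 | degree |
| 2.4(b) | connected regularizable | $\tilde O(\epsilon^{-2}m^{\rho}/T)$ | 1 | degree |
| 2.5 | triangle | $\tilde O((m/\epsilon^2)^{2/3})$ | 1 | both |

Section 3 gives lower bounds. A triangle with a pendant edge shows that neither the number of passes in the first row nor the extra $\sqrt m$ in the second can be reduced in general. For triangles and $\epsilon\le1/120$, the last two rows are optimal in one pass up to logarithmic factors, whenever they are below the trivial bound $m$.

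## 2. Algorithms

We begin with the two-pass algorithm and then turn to one pass.

### 2.1. An algorithm without an oracle

As in [1, 11, 12], we decompose $H$ and sample its pieces independently. The difficulty lies in the odd cycles. In [12], the first pass samples edges, the second finds a further vertex for each odd cycle, and the third checks adjacencies. To save a pass, we need a short list containing the further vertex after the *first* pass.

Random edges supply such a list when this vertex has degree at least about $\sqrt m$, as in [11]. For a smaller degree $D$, our list has length about $s=\sqrt m/D$. We build it only with probability $1/s$, and in that case we sample $s$ times as many edges. This keeps the expected space small, and the low degrees keep the variance small.

Let $M$ be the least power of four with $M\ge2m$, so that there are at most $M$ arcs. Adapting the degree ordering of [4, 16], we call a triple $(w,u,v)$ of distinct vertices a *good path* if $wu,uv\in E$ and $d_w\ge\max\{d_u,d_v\}$. An arc $(u,v)$ extends to at most
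$$\min\{d_u,M/d_u\}\le\sqrt M \tag{2}$$
good paths. The *level* of a good path is the largest power of two $D\le\min\{d_w,\sqrt M\}$. If $D<\sqrt M$, all three of its degrees are less than $2D\le\sqrt M$.

We use two kinds of samplers. Each defines a sample $P$ and a set $C$ of *candidate* vertices.

An **arc sampler** takes a $(1/M)$-sample $P$ of the arcs. Its candidates are the endpoints of these arcs.

A **path sampler** makes the following independent choices for each level $D\in\{1,2,4,\dots,\sqrt M\}$, where $s_D=\sqrt M/D$.

- The level is *active* with probability $1/s_D$.
- $A_D$ is a $(1/\sqrt M)$-sample of the vertices.
- $B_D$ is an $(s_D/M)$-sample of the arcs.
- $V_D$ is the set of tails of the arcs in $K$ further independent $(1/D)$-samples.

Its sample $P$ consists of the good paths $(w,u,v)$ whose level $D$ is active and for which $w\in A_D$ and $(u,v)\in B_D$. Its candidates are the vertices of $A_D\cap V_D$ and the endpoints of $B_D$, over all active levels.

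**Lemma 2.1.** *For a path sampler and any good path $\pi$, we have $\Pr[\pi\in P]=M^{-3/2}$ and $\mathbb E[\,|P|\mid\pi\in P]\le9$. For an arc sampler and any arc $\pi$, we have $\Pr[\pi\in P]=1/M$ and $\mathbb E[\,|P|\mid\pi\in P]\le2$.*

*Proof.* The claim for arcs follows from pairwise independence. Let $\pi=(w,u,v)$ have level $D$, and write $s=s_D$. Then
$$\Pr[\pi\in P]=\frac1s\cdot\frac1{\sqrt M}\cdot\frac sM=M^{-3/2}.$$

Condition on $\pi\in P$. The other levels are unaffected. By (2) they contain at most $M^{3/2}$ good paths, so they contribute at most $1$ to the expectation. The path $\pi$ contributes $1$. The remaining paths of level $D$ fall into three groups.

- *Same arc, different first vertex.* There are at most $\sqrt M$ of them, each present with probability $1/\sqrt M$. They contribute at most $1$.
- *Same first vertex, different arc.* There are at most $4D^2$ of them, by the degree bound if $D<\sqrt M$ and by the number of arcs if $D=\sqrt M$. They contribute at most $4D^2s/M\le4$.
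- *Both different.* There are at most $2DM$ of them, by the degree bound if $D<\sqrt M$ and by (2) otherwise. They contribute at most $2DM\cdot sM^{-3/2}=2$.

The total is at most $9$. □

Fix a decomposition of $H$ as in Lemma 1.3, with a direction on each cycle. We cut an embedding $\phi$ into *blocks*. Each star edge, directed away from the center, gives an arc. On a cycle of length $2\ell+1$, the *root* is the vertex whose image has the largest degree, with ties broken by the labels in $H$. List the images around the cycle as $x_0,\dots,x_{2\ell}$, starting at the root. The cycle gives the good path $(x_0,x_1,x_2)$ and the $\ell-1$ arcs $(x_3,x_4),\dots,(x_{2\ell-1},x_{2\ell})$.

Thus every embedding gives, in a fixed order, $a$ arcs and $b$ good paths. The numbers $a,b$ depend only on the decomposition and satisfy $a+3b/2=\rho$. We use one independent sampler of the appropriate kind for each position in this order. An embedding is *caught* if, for every $i$, its $i$th block lies in the $i$th sample $P_i$.

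**Algorithm 1.** $\tilde O(\epsilon^{-2}m^\rho/T)$-Space, 2-Pass Algorithm (one execution).

*Pass 1:*

1. For each arc sampler, recover its sample.
2. For each path sampler and active level $D$, recover $A_D\cap V_D$ and $B_D$.

*Pass 2:*

3. Count the degree of every candidate.
4. Record the adjacency of every two candidates from different samplers.
5. For each path sampler, active level $D<\sqrt M$ and endpoint $x$ of $B_D$, sketch the set of neighbors of $x$ in $A_D$ with capacity $K$.
6. For each path sampler and $D=\sqrt M$, record all adjacencies between $A_D\cap V_D$ and the endpoints of $B_D$.

*Output:*

7. Return $X=M^\rho\cdot(\text{number of caught embeddings})$.

A sketch from line 5 is decoded only if line 3 shows that $d_x<2D$. We compute the expectation and variance of $X$, and then verify that the recorded information determines it.

**Theorem 2.2.** *Let $H$ be any fixed graph without isolated vertices. Given $m\ge|E|$ and $T\le T(G)$, there is a 2-pass turnstile algorithm that uses no oracle and approximates $T(G)$ in $O(\epsilon^{-2}m^{\rho(H)}T^{-1}\log^4n)$ bits.*

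*Proof.* **Expectation.** By Lemma 2.1, each embedding is caught with probability $M^{-a-3b/2}=M^{-\rho}$. Hence $\mathbb E[X]=N$.

**Variance.** An embedding is determined by its blocks and its roots, so at most $k^b\prod_i|P_i|$ embeddings are caught. The event that a given $\phi$ is caught imposes one condition on each sampler. The samplers therefore remain independent given this event, and Lemma 2.1 yields
$$\mathbb E[X^2]\le M^{2\rho}\sum_\phi\Pr[\phi\text{ caught}]\;\mathbb E\Big[k^b\prod_i|P_i|\;\Big|\;\phi\text{ caught}\Big]\le k^b9^{a+b}M^\rho N.$$
By (1), it suffices to average $R=O(\epsilon^{-2}m^\rho/T)$ executions. Note that $R\le\mathrm{poly}(n)$.

**Computing $X$.** We need two properties at every level of every path sampler.

(i) Every vertex of degree at least $D$ belongs to $V_D$.

(ii) Every vertex of degree at most $\sqrt M$ has at most $K$ neighbors in $A_D$.

For (i), the number of arcs leaving such a vertex in one $(1/D)$-sample has mean $\nu\ge1$ and second moment at most $\nu^2+\nu$. It is therefore positive with probability at least $1/2$, and all $K$ samples miss the vertex with probability at most $2^{-K}$. For (ii), $K$-wise independence bounds the failure probability at a vertex $x$ by $\binom{d_x}{K}M^{-K/2}\le1/K!\le2^{-K}$. For large enough $c$, a union bound gives both properties in all executions with probability at least $19/20$.

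Assume (i) and (ii), and let $(w,u,v)$ be a sampled path of level $D$. By (i), all three vertices are candidates, so their degrees are known. If $D<\sqrt M$, then $d_u,d_v<2D$, and by (ii) line 5 gives all neighbors of $u$ and of $v$ in $A_D$. If $D=\sqrt M$, line 6 gives all their neighbors in $A_D\cap V_D$. We can therefore list each $P_i$, and we know all adjacencies within each of its members. Line 4 gives the adjacencies between members of different samples.

Now enumerate all choices of roots and all tuples in $\prod_iP_i$. For each, test whether it defines an embedding, and use the degrees to test whether the chosen roots are its roots. This counts every caught embedding exactly once.

**Space.** We have $\mathbb E|V_D|\le KM/D$, so $\mathbb E|A_D\cap V_D|\le Ks_D$. Also $\mathbb E|B_D|\le s_D$. Since a level is active with probability $1/s_D$, each sampler has $O(\log^2n)$ candidates and recovered arcs in expectation.

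The sets in lines 1–2 are supports of vectors under additive updates. For a sampled ordered pair, the coordinate is its edge indicator. For $w\in A_D$, it is the total number of arcs leaving $w$ in the $K$ samples that define $V_D$. We concatenate these vectors over all $R$ executions and keep one sketch of capacity $O(R\log^2n)$. By Markov's inequality, a suitable constant makes recovery succeed with probability at least $19/20$.

In the second pass, an adjacency takes one bit, the parity of the number of updates to that pair. By independence, line 4 uses at most $\sum_{i<j}\mathbb E|C_i|\,\mathbb E|C_j|=O(\log^4n)$ expected bits per execution. Lines 3 and 5 use $O(\log^3n)$ expected bits, and line 6 uses at most $2K$. The total allocation is known before the pass starts, and we abort if it exceeds twenty times the bound on its expectation. The hash functions take $O(\log^4n)$ bits per execution.

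The space is thus $O(R\log^4n)$ in the worst case. The failure probability is at most $1/10+3/20<1/3$. □

Algorithm 1 learns all adjacencies among the vertices of a caught embedding. The same proof therefore counts *induced* copies of $H$, with $T$ a lower bound on their number.

### 2.2. An algorithm with a degree oracle

In one pass, we sample a vertex set for each vertex of $H$ and keep the edges between these sets, as Kallaugher, Kapralov and Price [17] do for graphs of bounded degree. The oracle lets the sampling rates depend on the degrees.

We first describe the method for general weights. Let $M\ge2|E|$ be a power of four. Let $\omega$ be nonnegative vertex weights, available to the algorithm, with $\sum_v\omega(v)\le M$. The weight of each non-isolated vertex is a power of two, possibly smaller than $1$.

A *class* is a set $\mathcal F$ of embeddings whose membership is decided by the weights of the images. It comes with powers of two $D_i,\theta_i\in[1,M]$, for $i\in[k]$, such that
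$$\omega(\phi(i))\le D_i\quad(\phi\in\mathcal F),\qquad \theta_i\theta_j=M\quad(ij\in E(H)).$$
Put
$$p_i(v)=\max\{\omega(v),\theta_i\}/M,\qquad\lambda=\max\{1,\max_iD_i/\theta_i\}.$$
For $\phi\in\mathcal F$, let $\mu_i^\phi(v)$ be the integer $1/p_i(v)$ if $v=\phi(i)$, and $1$ otherwise. Define
$$\Lambda=\max_{\phi\in\mathcal F}\sum_{\psi\in\mathcal F}\prod_i\mu^\phi_i(\psi(i)).$$

**Algorithm 2.** 1-Pass Algorithm (one execution for one class $\mathcal F$).

1. With probability $1-1/\lambda$, return $Y=0$.
2. Independently for each $i\in[k]$, choose a hash function defining a set $S_i$. Each $v$ with $\omega(v)\le D_i$ lies in $S_i$ with probability $p_i(v)$, pairwise independently, and no other vertex does.
3. During the pass, retain the arcs in $S_i\times S_j$ for each $ij\in E(H)$.
4. Return $Y=\lambda\sum_\phi\prod_i p_i(\phi(i))^{-1}$, summed over the $\phi\in\mathcal F$ with $\phi(i)\in S_i$ for all $i$.

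Since $H$ has no isolated vertices, the retained arcs determine the sum in line 4.

**Lemma 2.3.** *Suppose that the embeddings are partitioned into $O(\log^2n)$ classes, each with $\lambda\Lambda\le\Gamma$, where $M,\Gamma\le\mathrm{poly}(n)$. Then $T(G)$ can be approximated in one turnstile pass and $\tilde O(1+\epsilon^{-2}\Gamma/T)$ space.*

*Proof.* We have $\mathbb E[Y]=|\mathcal F|$. By pairwise independence,
$$\mathbb E[Y^2]=\lambda\sum_{\phi,\psi\in\mathcal F}\prod_i\mu_i^\phi(\psi(i))\le\Gamma|\mathcal F|.$$
The sum of independent executions, one per class, thus has mean $N$ and variance at most $\Gamma N$. We repeat it $R$ times as in (1).

If line 3 is reached, the expected number of arcs retained for $ij$ is at most
$$\frac1{M^2}\sum_{\substack{\text{arcs }(u,v)\\ \omega(u)\le D_i,\ \omega(v)\le D_j}}(\omega(u)+\theta_i)(\omega(v)+\theta_j)\le1+\frac{D_i}{\theta_i}+\frac{D_j}{\theta_j}+1\le4\lambda.$$
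Line 3 is reached with probability $1/\lambda$, so all executions together retain $O(R\log^2n)$ arcs in expectation. One sketch with twenty times this capacity recovers them with probability at least $19/20$. □

We bound $\Lambda$ using the following inequalities. Fix $\phi$ and drop it from the notation. Suppose that $d_v\le\gamma\,\omega(v)$ for all $v$, where $\gamma\ge1$. For $ij\in E(H)$, split the arcs $(u,v)$ according to whether $u=\phi(i)$ and whether $v=\phi(j)$. This gives
$$\sum_{\text{arcs }(u,v)}\mu_i(u)\mu_j(v)\le M+\gamma M+\gamma M+\frac{M^2}{\theta_i\theta_j}\le4\gamma M. \tag{3}$$
At most $M/D$ vertices have weight $D$, so
$$\sum_{v:\ \omega(v)=D}\mu_i(v)\le 2M/D. \tag{4}$$
Now let $\gamma=1$, and let $F$ be a subgraph of $H$ without isolated vertices. For each $i$, replace every vertex $v$ by $\mu_i(v)$ copies. By (3), each edge of $F$ gives a relation of at most $4M$ pairs of copies. Lemma 1.4 then yields
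$$\sum_{\text{homomorphisms }\psi:F\to G}\ \prod_{i\in V(F)}\mu_i(\psi(i))\le(4M)^{\rho(F)}. \tag{5}$$
If $F$ has no vertices, both sides are $1$.

Following Berge [6], call $H$ *regularizable* if its edges have strictly positive weights that sum to $1$ at every vertex. In this case $\rho=k/2$. The matching property of these graphs used below is classical, and we include its proof.

**Theorem 2.4.** *Given $m\ge|E|$, $T\le T(G)$ and a degree oracle, $T(G)$ can be approximated in one turnstile pass using*

*(a) $\tilde O(\epsilon^{-2}m^{\rho+1/2}/T)$ space, for every fixed $H$ without isolated vertices;*

*(b) $\tilde O(\epsilon^{-2}m^{\rho}/T)$ space, if $H$ is connected and regularizable.*

*Proof.* Let $\omega(v)$ be $d_v$ rounded up to a power of two, with weight $0$ for isolated vertices. Let $M$ be the least power of four with $M\ge4m$. Then we may take $\gamma=1$.

For (a), use a single class with $D_i=M$ and $\theta_i=\sqrt M$. Then $\lambda=\sqrt M$, and $\Lambda\le(4M)^\rho$ by (5). Lemma 2.3 gives the claim.

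For (b), it suffices to find classes with $\lambda\Lambda=O(M^{k/2})$.

**Bipartite $H$.** The two sides have equal size, since each size equals the total edge weight. Let $S$ be a nonempty proper subset of one side. Its edges have total weight $|S|$, so it has at least $|S|$ neighbors. If equality held, $S$ and its neighbors would be disconnected from the rest of $H$. Hence $S$ has more than $|S|$ neighbors. By Hall's theorem, deleting any one vertex from each side leaves a graph with a perfect matching.

Classify the embeddings by the largest weights $D'$ and $D''$ of an image on the two sides, and use these as the bounds $D_i$. On the first side, let $\theta_i=\theta$ be the least power of two that is at least $\sqrt{MD'/D''}$. On the second side, let $\theta_i=M/\theta$. With $q=\sqrt{D'D''/M}$, we get $\lambda\le2\max\{1,q\}$.

By (5), $\Lambda\le(4M)^{k/2}$. Alternatively, choose two positions that attain $D'$ and $D''$, apply (4) to them, and apply (5) to the rest of $H$. This gives
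$$\Lambda\le k^2\cdot\frac{2M}{D'}\cdot\frac{2M}{D''}\cdot(4M)^{k/2-1}=\frac{k^2(4M)^{k/2}}{q^2}.$$
The first bound for $q\le1$ and the second for $q>1$ show that $\lambda\Lambda\le2k^2(4M)^{k/2}$.

**Non-bipartite $H$.** The bipartite double cover of $H$ is connected and regularizable. By the argument above, it has a perfect matching after both copies of any vertex $i$ are deleted. Project this matching to $H$, giving weight $1/2$ to each of its edges. This shows that $H-i$ has no isolated vertices and that $\rho(H-i)=(k-1)/2$.

Classify the embeddings by $D=\max\{\sqrt M,\max_i\omega(\phi(i))\}$. Take $D_i=D$ and $\theta_i=\sqrt M$, so that $\lambda=D/\sqrt M$. If $D=\sqrt M$, then (5) gives $\lambda\Lambda\le(4M)^{k/2}$. Otherwise every embedding in the class has an image of weight $D$, and (4) and (5) give
$$\lambda\Lambda\le\frac D{\sqrt M}\cdot k\cdot\frac{2M}D\cdot(4M)^{(k-1)/2}=k(4M)^{k/2}.\qquad\square$$

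### 2.3. A combination of two oracles

Let $H$ be the triangle. As in [16], we discard the edges rejected by the edge-triangle oracle. The remaining graph $G'$ has the same triangles as $G$ and has $m'\le3T(G)$ edges. However, the degree oracle still reports degrees in $G$, which may be much larger than those in $G'$. The parameter $\gamma$ accounts for this.

**Theorem 2.5.** *Given $m\ge|E|$ and both oracles, the number of triangles in an insertion-only stream can be approximated in one pass and $\tilde O((m/\epsilon^2)^{2/3})$ space. No lower bound on $T(G)$ is needed.*

*Proof.* Let $Q=(m/\epsilon^2)^{2/3}$. We count the edges of $G'$ and store the first $\lceil Q\rceil$ of them. This gives the exact answer if $m'\le Q$.

Take $\omega$ and $M$ from the proof of Theorem 2.4. In parallel, for each power of four $M'\in[Q,M]$, run the algorithm of Lemma 2.3 on $G'$. Use the parameter $M'$, the weights $\omega/\gamma$ with $\gamma=M/M'$, the classes of the non-bipartite case, and $T=M'/24$. Each run has a fixed space allocation, whether or not its guess $M'$ is right.

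If $m'>Q$, we answer from the run with the least $M'\ge2m'$. For this run $M'<8m'\le24T(G)$, the weights sum to at most $M'$, and each degree is at most $\gamma$ times the corresponding weight.

For a class with $D>\sqrt{M'}$, inequalities (3) and (4) give
$$\lambda\Lambda\le\frac D{\sqrt{M'}}\cdot3\cdot\frac{2M'}D\cdot4\gamma M'=24\gamma M'^{3/2}.$$

In the class $D=\sqrt{M'}$ we have $\lambda=1$. Every image has sampling probability $1/\sqrt{M'}$ and degree at most $\gamma\sqrt{M'}$. The numbers of embeddings that agree with a given $\phi$ in exactly $0,1,2,3$ positions are at most $M'^{3/2}$, $3M'$, $3\gamma\sqrt{M'}$ and $1$. Each agreement contributes a factor $\sqrt{M'}$, so $\Lambda\le8\gamma M'^{3/2}$.

We may therefore use $\Gamma=24M\sqrt{M'}$. Each of the $O(\log n)$ runs takes space
$$\tilde O\big(\epsilon^{-2}M/\sqrt{M'}\big)\le\tilde O\big(\epsilon^{-2}m/\sqrt Q\big)=\tilde O(Q).\qquad\square$$

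## 3. Lower Bounds

All bounds in this section hold for insertion-only streams. We reduce from one-way communication: Alice streams her edges and sends the memory state to Bob, who streams his. In each construction the degree of every vertex is fixed in advance, and each player knows which of their own edges lie in triangles whenever that oracle is allowed. The players can thus answer the oracle queries themselves.

### 3.1. The second pass is necessary

The *paw* is a triangle with a pendant edge, and it has $\rho=2$. We adapt the hub construction of Kallaugher and Price [18].

In the Boolean Hidden Matching problem, Alice has $x\in\{0,1\}^{2r}$ with $r$ even. Bob has a perfect matching on $[2r]$ with a bit $w_{ij}$ on each edge. They are promised that $w_{ij}=x_i\oplus x_j$ holds either for all matching edges or for none. Deciding which, with probability $2/3$, requires $\Omega(\sqrt r)$ bits of one-way communication [13, 22].

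**Theorem 3.1.** *For $\epsilon\le1/6$, approximating the number of paws in one pass requires $\Omega(\sqrt m)$ bits on graphs with $O(m)$ edges and $\Theta(m^2)$ paws, even with both oracles.*

*Proof.* Take two hubs $c_0,c_1$ and vertices $(i,\sigma)\in[2r]\times\{0,1\}$. Alice joins $(i,\sigma)$ to $c_{\sigma\oplus x_i}$. For each matching edge $ij$ and each $\sigma$, Bob joins $(i,\sigma)$ to $(j,\sigma\oplus w_{ij})$. For every edge just described, its owner also joins a private vertex, taken from a fixed pool, to both endpoints.

There are $18r$ edges, and all of them lie in triangles. The hubs have degree $4r$, the private vertices have degree $2$, and all other vertices have degree $4$.

A triangle lies in $\sum(d_v-2)$ paws, where the sum is over its three vertices. The triangles with a private vertex thus give $4r\cdot4r+2r\cdot4=16r^2+8r$ paws. If no matching edge satisfies $w_{ij}=x_i\oplus x_j$, there is no other triangle. If all do, there are $2r$ more triangles, giving $2r(4r+2)=8r^2+4r$ more paws. The two counts differ by a factor $3/2$, so the algorithm distinguishes them. □

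On these graphs, with $\epsilon=1/6$, Theorem 2.2 uses polylogarithmic space and Theorem 2.4(a) uses $\tilde O(\sqrt m)$ space. Hence the first needs both passes and the second is tight.

### 3.2. Triangles in one pass

In the Index problem, Alice has $L$ uniformly random signs and Bob has a uniformly random position. By Fano's inequality, Alice must send $\Omega(L)$ bits for Bob to guess the sign at his position with probability $0.55$.

Our reduction combines the gadget of [8], a majority encoding in the spirit of [15], and products of Hadamard rows as in [10]. We arrange them so that the oracles reveal nothing.

**Theorem 3.2.** *Let $\epsilon\le1/120$ and $1\le T\le m^{3/2}$. Consider one-pass algorithms that approximate the number of triangles in graphs with $O(m)$ edges and $\Theta(T)$ triangles.*

*(a) With a degree oracle, they require $\Omega(\min\{m,\epsilon^{-2}m^{3/2}/T\})$ bits.*

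*(b) With both oracles, they require $\Omega(\min\{m_0,\epsilon^{-2}m\sqrt{m_0}/T\})$ bits, where $m_0=\min\{m,T\}$.*

*Proof.* In case (a) put $m_0=m$, so that the two claims have the same form. We round $m$ up and $T$ down to powers of four.

**Parameters.** Let $q=\sqrt{m_0}$ and $d=\min\{T,m/q\}$. Let $h$ be the least power of two with $dh^2\ge T$. Then $dh^2<4T$, and $h\le q$ because $dq^2\ge T$. Let $g$ be the largest power of two not exceeding $\min\{h,1/(120\epsilon)\}$, and let $W$ be a $g\times g$ Hadamard matrix. We solve Index with $L=(qg/h)^2$.

**Encoding.** Alice builds a matrix $X\in\{\pm1\}^{q\times q}$. She divides it into $h\times h$ blocks, and each block into a $g\times g$ array of equal square cells. To each block she assigns a matrix $Z\in\{\pm1\}^{g\times g}$ of her input signs. She computes $Y=\mathrm{sign}(W^{\mathsf T}ZW)$ entrywise, with $\mathrm{sign}(0)=1$, and fills cell $(x,y)$ with $Y_{xy}$.

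Bob wants the entry $Z_{st}$ of one block. Let $I$ and $J$ be the rows and columns of that block. He sets $\alpha_i=W_{sx}$ for the rows $i$ in its $x$th row of cells, and $\beta_j=W_{ty}$ for the columns $j$ in its $y$th column of cells. Then
$$\sum_{i\in I,\,j\in J}\alpha_iX_{ij}\beta_j=\frac{h^2}g\,\xi,\qquad\text{where }\ \xi=\frac{(WYW^{\mathsf T})_{st}}g.$$

**The graph.** Take vertices $u_{i,\sigma},v_{j,\tau}$ for $i,j\in[q]$ and $\sigma,\tau\in\{\pm1\}$. Alice inserts $u_{i,\sigma}v_{j,\tau}$ whenever $\sigma\tau=X_{ij}$. Bob joins $d$ further vertices, called pages, to all $u_{i,\alpha_i}$ with $i\in I$ and all $v_{j,\beta_j}$ with $j\in J$. He attaches $d$ leaves, from a fixed pool, to each of the other $4q-2h$ vertices $u_{i,\sigma},v_{j,\tau}$. He also inserts a disjoint complete tripartite graph $K_{h,h,d}$.

All degrees are independent of the inputs. The number of triangles is
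$$dh^2+d\cdot\big|\{(i,j)\in I\times J:\alpha_i\beta_j=X_{ij}\}\big|=\frac32dh^2+\frac{dh^2}{2g}\,\xi.$$

In case (b), each of Alice's edges and each page edge also receives a private vertex joined to both its endpoints, and the number of leaves is doubled. The degrees remain independent of the inputs, and the edge-triangle oracle rejects exactly the leaf edges. This adds exactly $2q^2+2hd$ triangles, which is at most $4dh^2$ because $q^2\le T$.

In both cases there are at most $7q^2+12qd\le19m$ edges, and between $dh^2$ and $6dh^2$ triangles. The median of a constant number of runs therefore gives Bob a value $\xi'$ with $|\xi'-\xi|\le12\epsilon g\le1/10$, with probability at least $0.95$ on every input.

**Decoding.** We take expectations over the uniform $Z,s,t$. Orthogonality of $W$ gives $\mathbb E[\xi^2]=1$. Each entry $S$ of $W^{\mathsf T}ZW$ is a sum of $g^2$ independent signs, so Hölder's inequality gives $\mathbb E|S|\ge(\mathbb E S^2)^{3/2}/(\mathbb E S^4)^{1/2}\ge g/\sqrt3$. Hence
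$$\mathbb E[Z_{st}\xi]=g^{-3}\,\mathbb E\langle W^{\mathsf T}ZW,Y\rangle\ge1/\sqrt3.$$

Let $f$ truncate a real number to $[-1,1]$. It is 1-Lipschitz and satisfies $|z-f(z)|\le z^2/4$. Therefore
$$\mathbb E[Z_{st}f(\xi')]\ge\frac1{\sqrt3}-\frac14-\frac1{10}-2\cdot0.05>\frac1{10}.$$
Bob outputs a random sign with mean $f(\xi')$, and he is correct with probability at least $0.55$.

The space is thus $\Omega(L)=\Omega(\min\{q^2,q^2/(\epsilon h)^2\})$. If $d=T$, then $h=1$ and this is $\Omega(m_0)$. Otherwise $q^2/h^2\ge q^2d/(4T)=m\sqrt{m_0}/(4T)$, which gives the claim. □

Part (a) matches Theorem 2.4(b) for triangles. Part (b) with $T=\min\{m,(m/\epsilon^2)^{2/3}\}$ gives the lower bound $\Omega(\min\{m,(m/\epsilon^2)^{2/3}\})$, which matches Theorem 2.5. In particular, the $\tilde O(\epsilon^{-2}\sqrt m)$ bound that [16] obtains with both oracles in two passes cannot be obtained in one.

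## 4. Conclusion

The two-pass theorem of Jowhari and Rahmati holds without its degree oracle, in turnstile streams, and for every fixed pattern without isolated vertices, with $\rho(H)$ in place of $3/2$. Two passes are the fewest possible for this general statement, even with both oracles. A degree oracle does save a further pass for connected regularizable patterns.

Regularizability is not necessary for this saving, since stars can be counted from the degrees alone. We leave open the exact description of the patterns that admit it. Our results are theoretical, and we have not evaluated the algorithms with trained oracles.
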